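# A Short Proof of the Information-Spectrum Formulas in the Resource Theory of Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamaguchi and Tajima identified the coherence cost and the distillable coherence of an arbitrary sequence of pure states with two spectral rates of quantum Fisher information (QFI). In this Letter, we give a short, self-contained proof of both formulas for systems with integer energy levels. It also covers their cost formula for mixed states. Every argument about covariant channels is reduced to one fact: a pure state can be converted exactly to those states that have a purification with the same energy distribution. The only asymptotic estimate needed is Stirling's formula. In the distillation formula, the smoothing must be allowed to use all integer energies, as it tacitly does in the original proof. We show that the formula can fail if the smoothing is confined to the nonnegative levels of an oscillator, and we compute the confined rate exactly.

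***Introduction.***—A quantum system can serve as a clock only if its state has coherence between different energy levels. Operations that commute with time evolution cannot create such coherence. The resource theory of asymmetry (RTA) asks how much of it is needed to prepare a state with these operations, and how much can be extracted from a state [2,3].

For independent and identically distributed (i.i.d.) pure states with a common period, both answers are given by the energy variance, or equivalently by the QFI [3–5]. Yamaguchi and Tajima [1] removed the i.i.d. assumption. They introduced the spectral sup- and inf-QFI rates and identified them with the coherence cost and the distillable coherence. To our knowledge, theirs is the only proof so far. Later work applies the result [6] or develops the i.i.d. theory for other groups and for mixed states [7,8].

That proof draws on several separate results. It describes covariant channels in three ways: by the Gour–Spekkens conversion theorem [3], by a covariant Kraus representation [3], and by the covariant Stinespring theorem [9]. It then relates coherence bits to Poisson states through a translated Poisson approximation theorem [10] and a bound on the distance between Poisson laws [11].

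In this Letter, we keep the Poisson reference states of Ref. [1] and assume none of these results. First, a single purification lemma, proved directly, replaces all three descriptions of covariant channels. Second, the converse for distillation becomes one projection followed by the Cauchy–Schwarz inequality. This also improves its smoothing radius from $2\epsilon^{1/4}$ to $\sqrt\epsilon$. Third, Stirling's formula and Fatou's lemma replace the two Poisson estimates.

The ingredients have precedents. The purification lemma is a form of covariant dilation [9] combined with the classification of pure states in Refs. [3,12], and we do not claim its statement as new. Ref. [1] uses one direction of it for Poisson inputs, and Ref. [13] has an analogue for Gram matrices. Our proof of it uses the reference system of Kitaev, Mayers and Preskill [14]. George and Chitambar [15] use product purifications as we do, for entanglement conversion without communication. Comparing pure states level by level comes from Ref. [12], and matching Gaussian limits by an energy shift goes back to Refs. [3,4]. Our contribution is the short derivation built from these ideas, together with the analysis of the smoothing domain.

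***Resource theory of asymmetry (RTA).***—A *system* is a separable Hilbert space with a Hamiltonian $H=\sum_{n\in\mathbb Z}n\Pi_n$, where some of the spectral projections $\Pi_n$ may vanish. We put $U_t:=e^{-iHt}$. Hamiltonians of composite systems add, and all ancillas are systems in this sense. The *ladder* is $\ell^2(\mathbb Z)$ with $H|n\rangle=n|n\rangle$. The *oscillator*, used in Ref. [1], is its subspace $n\ge0$.

For a unit vector $|\psi\rangle$ we write $\psi=|\psi\rangle\langle\psi|$. Its energy distribution is $p_\psi(n):=\|\Pi_n|\psi\rangle\|^2$.

A channel $\mathcal E$ is *covariant* if $\mathcal E(U_t\rho U_t^\dagger)=U'_t\mathcal E(\rho)U_t'^\dagger$ for all $\rho$ and $t$, where the prime refers to the output system. Partial traces and compositions of covariant channels are covariant. Errors are measured by $D(\rho,\sigma):=\frac12\|\rho-\sigma\|_1$. This distance contracts under channels and bounds the change in the probability of any measurement outcome. For pure states it equals $\sqrt{1-|\langle\psi|\phi\rangle|^2}$.

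We write $\rho\succ_\epsilon\sigma$ if $D(\mathcal E(\rho),\sigma)\le\epsilon$ for some covariant $\mathcal E$, and $\rho\succ\sigma$ if this holds with $\epsilon=0$. For sequences $\hat\rho=\{\rho_m\}$ and $\hat\sigma=\{\sigma_m\}$, we write $\hat\rho\succ\hat\sigma$ if, for each $\epsilon>0$, we have $\rho_m\succ_\epsilon\sigma_m$ for all large $m$. Errors add under composition, so this relation is transitive.

A coherence bit is $|\phi_{\rm coh}\rangle=(|0\rangle+|1\rangle)/\sqrt2$ with Hamiltonian $|1\rangle\langle1|$. With $\hat\phi_{\rm coh}(R):=\{\phi_{\rm coh}^{\otimes\lceil Rm\rceil}\}_m$, the coherence cost and the distillable coherence are

$$
C_{\rm cost}(\hat\rho):=\inf\{R>0\mid\hat\phi_{\rm coh}(R)\succ\hat\rho\},\qquad
C_{\rm dist}(\hat\rho):=\sup\{R>0\mid\hat\rho\succ\hat\phi_{\rm coh}(R)\},\tag{1}
$$

where $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

Convolution on $\mathbb Z$ is denoted by $*$, and inequalities between sequences are termwise. For real $\lambda$, let $\mathrm P_\lambda(n):=e^{-\lambda}\lambda^n/n!$ for $n\ge0$, and $\mathrm P_\lambda(n):=0$ for $n<0$. These sequences are absolutely summable, and the binomial theorem gives

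$$
\mathrm P_\lambda*\mathrm P_\mu=\mathrm P_{\lambda+\mu},\qquad \mathrm P_0=\delta_0.\tag{2}
$$

For $\lambda\ge0$, the *Poisson state* is the ladder state $|\chi_\lambda\rangle:=\sum_n\sqrt{\mathrm P_\lambda(n)}|n\rangle$. We put $\hat\chi_\lambda:=\{\chi_{\lambda m}\}_m$.

Under convolution, the sequences with support bounded below form the field of formal Laurent series. For a distribution $p$ in this field, $\tilde p$ denotes its inverse.

***Main results.***—We first recall the quantities of Ref. [1]. The max- and min-QFI of a pure state are

$$
\mathcal F_{\max}(\psi):=\inf\{4\lambda\ge0\mid \mathrm P_\lambda*\widetilde{p_\psi}\ge0\},\qquad
\mathcal F_{\min}(\psi):=\sup\{4\lambda\ge0\mid p_\psi*\mathrm P_{-\lambda}\ge0\}.\tag{3}
$$

We set $\mathcal F_{\max}(\psi)=\infty$ if the support of $p_\psi$ is unbounded below. For a general state $\rho$, the quantity $\mathcal F_{\max}(\rho)$ is the infimum of $\mathcal F_{\max}(\Phi)$ over all ancillas and all purifications $\Phi$ of $\rho$. The smooth versions are

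$$
\mathcal F^\epsilon_{\max}(\rho):=\inf_{D(\sigma,\rho)\le\epsilon}\mathcal F_{\max}(\sigma),\qquad
\mathcal F^\epsilon_{\min}(\psi):=\sup_{\psi'\text{ pure},\ D(\psi',\psi)\le\epsilon}\mathcal F_{\min}(\psi').\tag{4}
$$

Here $\sigma$ is a state of the same system as $\rho$. *For the supremum, we first adjoin one eigenvector for each integer energy that the system lacks.* Thus, for an oscillator state $\psi$, the state $\psi'$ ranges over the ladder. The spectral sup- and inf-QFI rates are

$$
\overline{\mathcal F}(\hat\rho):=\lim_{\epsilon\downarrow0}\limsup_{m\to\infty}\frac{\mathcal F^\epsilon_{\max}(\rho_m)}m,\qquad
\underline{\mathcal F}(\hat\psi):=\lim_{\epsilon\downarrow0}\liminf_{m\to\infty}\frac{\mathcal F^\epsilon_{\min}(\psi_m)}m.\tag{5}
$$

By monotonicity, the first limit is a supremum over $\epsilon>0$ and the second is an infimum.

The following statement combines Theorems 1 and 2 of Ref. [1].

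**Theorem 1** (Yamaguchi–Tajima). *Let $\hat\psi$ be any sequence of pure states of systems with integer energy levels. With the smoothing specified in and below Eq. (4),*

$$
C_{\rm cost}(\hat\psi)=\overline{\mathcal F}(\hat\psi),\qquad C_{\rm dist}(\hat\psi)=\underline{\mathcal F}(\hat\psi).\tag{6}
$$

*The first equality also holds for any sequence of mixed states of such systems.*

No moment condition is imposed, and the values $0$ and $\infty$ are allowed. The extension in Ref. [1] to periodic pure states of other Hamiltonians also follows (Sec. S1 of the Supplemental Material).

Ref. [1] does not state the convention below Eq. (4), but its proof uses it. The smoothed state there has energy distribution $w*p_\phi$, where $w$ may have weight on negative integers. The convention cannot be dropped. For oscillator states, let $\underline{\mathcal F}_+$ be the rate obtained when $\psi'$ must also be an oscillator state, and put

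$$
\underline E(\hat\psi):=\sup\Big\{a\ge0\ \Big|\ \lim_{m\to\infty}\sum_{n<am}p_{\psi_m}(n)=0\Big\}.
$$

**Proposition 2.** *Every sequence of pure oscillator states satisfies*

$$
\underline{\mathcal F}_+(\hat\psi)=\min\{C_{\rm dist}(\hat\psi),\,4\underline E(\hat\psi)\}.\tag{7}
$$

*There is such a sequence with $\underline{\mathcal F}_+=4$ and $C_{\rm dist}\ge8$.*

With smoothing confined to the oscillator, the distillation formula therefore holds exactly when $C_{\rm dist}\le4\underline E$. Proposition 2 is proved in Sec. S5 and is not used in the proof of Theorem 1.

***One-shot convertibility from a pure state.***—Everything we need about the structure of covariant channels is in the next lemma, proved in Sec. S1.

**Lemma 3.** *For a pure state $\psi$ and any state $\rho$, we have $\psi\succ\rho$ if and only if $\rho$ has a purification $\Psi$ with $p_\Psi=p_\psi$.*

The purifications of a pure state $\phi$ are the products $\phi\otimes\eta$, and $p_{\phi\otimes\eta}=p_\phi*p_\eta$. Every distribution on $\mathbb Z$ is $p_\eta$ for some ladder state $\eta$. Lemma 3 thus contains the Gour–Spekkens criterion [3]:

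$$
\psi\succ\phi\iff p_\psi=p_\phi*w\ \text{ for some probability distribution $w$ on }\mathbb Z.\tag{8}
$$

In particular, pure states whose energy distributions differ by a shift are interconvertible. By Eq. (2), we also have $\chi_\lambda\succ\chi_\mu$ whenever $\lambda\ge\mu\ge0$.

***Proof of Theorem 1.***—We use two consequences of Lemma 3 and one limit, proved in Secs. S2–S4. Each has a counterpart in Ref. [1].

**Lemma 4.** *For any state $\rho$ and any pure state $\psi$,*

$$
\mathcal F_{\max}(\rho)=\inf\{4\lambda\mid\chi_\lambda\succ\rho\},\qquad
\mathcal F_{\min}(\psi)=\sup\{4\lambda\mid\psi\succ\chi_\lambda\}.
$$

**Lemma 5.** *Let $\psi$ and $\phi$ be pure, and let every integer be an energy level of the system of $\psi$. If $\psi\succ_\epsilon\phi$, then some pure state $\psi'$ of that system satisfies $D(\psi',\psi)\le\sqrt\epsilon$ and $\psi'\succ\phi$.*

**Lemma 6.** *For every $R>0$, both $\hat\phi_{\rm coh}(R)\succ\hat\chi_{R/4}$ and $\hat\chi_{R/4}\succ\hat\phi_{\rm coh}(R)$ hold.*

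For $\lambda\ge0$ and $0<\epsilon\le1$, we claim that

$$
\mathcal F^\epsilon_{\max}(\rho)<4\lambda\ \Longrightarrow\ \chi_\lambda\succ_\epsilon\rho\ \Longrightarrow\ \mathcal F^\epsilon_{\max}(\rho)\le4\lambda,\tag{9}
$$

$$
\mathcal F^\epsilon_{\min}(\psi)>4\lambda\ \Longrightarrow\ \psi\succ_\epsilon\chi_\lambda\ \Longrightarrow\ \mathcal F^{\sqrt\epsilon}_{\min}(\psi)\ge4\lambda.\tag{10}
$$

Lemma 4 gives $\mathcal F^\epsilon_{\max}(\rho)=\inf\{4\mu\mid\chi_\mu\succ_\epsilon\rho\}$. Since $\chi_\lambda\succ\chi_\mu$ for $\lambda\ge\mu$, Eq. (9) follows.

If $\mathcal F^\epsilon_{\min}(\psi)>4\lambda$, the same two facts give a state $\psi'$ within $\epsilon$ of $\psi$ and a covariant channel taking $\psi'$ to $\chi_\lambda$. Restricted to the system of $\psi$, this channel is still covariant, and it takes $\psi$ to within $\epsilon$ of $\chi_\lambda$. This is the first implication in Eq. (10). The second is Lemma 5, applied in the enlarged system, followed by Lemma 4.

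Now fix $R>0$, and apply Eqs. (9) and (10) to the $m$th state with $4\lambda=Rm$. By Eq. (5),

$$
\overline{\mathcal F}(\hat\rho)<R\ \Longrightarrow\ \hat\chi_{R/4}\succ\hat\rho\ \Longrightarrow\ \overline{\mathcal F}(\hat\rho)\le R,
$$

$$
\underline{\mathcal F}(\hat\psi)>R\ \Longrightarrow\ \hat\psi\succ\hat\chi_{R/4}\ \Longrightarrow\ \underline{\mathcal F}(\hat\psi)\ge R.
$$

Lemma 6 lets us replace $\hat\chi_{R/4}$ by $\hat\phi_{\rm coh}(R)$ in both lines. The infimum and supremum in Eq. (1) are therefore $\overline{\mathcal F}(\hat\rho)$ and $\underline{\mathcal F}(\hat\psi)$. ∎

***Conclusion and Discussions.***—We have derived both information-spectrum formulas from one purification lemma and Stirling's formula. Equations (9) and (10) explain why arbitrary correlations cause no difficulty. They hold for each state separately, so the only limit theorem needed compares two explicit reference sequences.

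Proposition 2 also has a simple explanation. A covariant channel can raise the energy at no cost, so distillation does not depend on the distance of a state from the ground level. An oscillator state that converts *exactly* to $\chi_\lambda$, however, has mean energy at least $\lambda$. Smoothing over the ladder removes this extra constraint.

---

## Supplemental Material

Sections S1–S4 complete the proof of Theorem 1. Section S5 treats smoothing within the oscillator.

### S1. Proof of Lemma 3

Suppose that $\Psi$ purifies $\rho$ and $p_\Psi=p_\psi=:p$. Write

$$
|\psi\rangle=\sum_n\sqrt{p(n)}\,|e_n\rangle,\qquad|\Psi\rangle=\sum_n\sqrt{p(n)}\,|f_n\rangle,
$$

where $n$ runs over the support of $p$, and $|e_n\rangle,|f_n\rangle$ are unit vectors of energy $n$. The partial isometry $V=\sum_n|f_n\rangle\langle e_n|$ intertwines the two time evolutions. Let $\tau$ be any one of the states $|f_n\rangle\langle f_n|$. Then

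$$
X\longmapsto VXV^\dagger+\operatorname{Tr}[(1-V^\dagger V)X]\,\tau\tag{S.1}
$$

is a covariant channel taking $\psi$ to $\Psi$. Discarding the ancilla gives $\psi\succ\rho$.

Conversely, let $\mathcal E(\psi)=\rho$ with $\mathcal E$ covariant. By the ordinary Stinespring theorem, $\mathcal E(X)=\operatorname{Tr}_A WXW^\dagger$ for some isometry $W$. Give $A$ the zero Hamiltonian. Add a second ancilla $L^2(\mathbb R/2\pi\mathbb Z,dt/2\pi)$, on which evolution for time $s$ sends $f(t)$ to $f(t+s)$. This is a copy of the ladder, with $e^{-int}$ at energy $n$.

Define a unit vector of the joint system by the vector-valued function

$$
|\Psi(t)\rangle:=W_t|\psi\rangle,\qquad W_t:=(U_t'^\dagger\otimes1_A)\,W\,U_t.
$$

By covariance, each $|\Psi(t)\rangle$ has output marginal $U_t'^\dagger\mathcal E(U_t\psi U_t^\dagger)U'_t=\rho$. Tracing out the second ancilla averages over $t$, so $\Psi$ purifies $\rho$.

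The joint evolution $U^{\rm tot}_s$ sends this function to $(U'_s\otimes1_A)W_{t+s}|\psi\rangle=W_tU_s|\psi\rangle$. Each $W_t$ is an isometry, so

$$
\langle\Psi|U^{\rm tot}_s|\Psi\rangle=\langle\psi|U_s|\psi\rangle\qquad\text{for all }s.
$$

Comparing Fourier coefficients gives $p_\Psi=p_\psi$. ∎

*Remark.* Equation (S.1) only requires the two vectors to be superpositions of eigenvectors with integer energies. The rest of the spectrum plays no role. After rescaling and shifting the Hamiltonian, a periodic pure state with energy bounded below is therefore exactly interconvertible with the oscillator state having the same energy distribution. Ref. [1] defines the spectral rates for other Hamiltonians through these oscillator states, so Theorem 1 carries over to that setting.

### S2. Proof of Lemma 4

Let $p$ be a probability distribution on $\mathbb Z$, and let $\lambda\ge0$. With $w$ ranging over probability distributions on $\mathbb Z$, we have

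$$
p*\mathrm P_{-\lambda}\ge0\iff p=\mathrm P_\lambda*w\ \text{ for some }w,\tag{S.2}
$$

$$
\tilde p\text{ is defined and }\mathrm P_\lambda*\tilde p\ge0\iff \mathrm P_\lambda=p*w\ \text{ for some }w.\tag{S.3}
$$

For the forward directions, let $w$ be the nonnegative sequence on the left. The identity on the right follows by associativity, in $\ell^1(\mathbb Z)$ for Eq. (S.2) and among Laurent series for Eq. (S.3). Summing that identity over $\mathbb Z$ gives $\sum_k w(k)=1$.

For the reverse directions, convolve with $\mathrm P_{-\lambda}$ or with $\tilde p$. The latter is legitimate because $\mathrm P_\lambda=p*w$ forces the supports of both $p$ and $w$ to be bounded below.

By Eq. (8), the two conditions in Eq. (3) thus say $\chi_\lambda\succ\psi$ and $\psi\succ\chi_\lambda$. This proves the lemma for pure states. For a general state, Lemma 3 shows that $\chi_\lambda\succ\rho$ if and only if $\chi_\lambda\succ\Phi$ for some purification $\Phi$ of $\rho$. Taking the infimum over $\lambda$ and $\Phi$ finishes the proof. ∎

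### S3. Proof of Lemma 5

Let $\psi\succ\sigma$ with $D(\sigma,\phi)\le\epsilon$. By Lemma 3, $\sigma$ has a purification $\Psi$ with $p_\Psi=p_\psi$. Project it onto the target:

$$
(\phi\otimes1)|\Psi\rangle=c\,|\Phi\rangle,\qquad|\Phi\rangle=|\phi\rangle\otimes|\eta\rangle.
$$

Here $|\eta\rangle$ is a unit vector, $c\ge0$, and $c^2=\langle\phi|\sigma|\phi\rangle\ge1-\epsilon$.

Write $|\psi\rangle=\sum_{n\in\mathbb Z}\sqrt{p_\psi(n)}|e_n\rangle$ with a unit vector $|e_n\rangle$ of energy $n$ for *every* integer $n$. This is the only step that needs all integer levels. Put

$$
|\psi'\rangle:=\sum_{n\in\mathbb Z}\sqrt{p_\Phi(n)}\,|e_n\rangle.
$$

Since $\Phi$ purifies $\phi$, Lemma 3 gives $\psi'\succ\phi$. The Cauchy–Schwarz inequality in each eigenspace of the total energy gives

$$
\langle\psi'|\psi\rangle=\sum_n\big\|\Pi^{\rm tot}_n|\Phi\rangle\big\|\,\big\|\Pi^{\rm tot}_n|\Psi\rangle\big\|\ \ge\ |\langle\Phi|\Psi\rangle|=c.
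$$

Hence $D(\psi',\psi)\le\sqrt{1-c^2}\le\sqrt\epsilon$. ∎

### S4. Proof of Lemma 6

Put $\lambda=Rm/4$ and $N=\lceil4\lambda\rceil$. By Eq. (8), $\phi_{\rm coh}^{\otimes N}$ is exactly interconvertible with the ladder state

$$
|\beta\rangle=\sum_n\sqrt{q(n)}\,|n\rangle,\qquad q(n):=2^{-N}\binom{N}{n+\lfloor\lambda\rfloor}.
$$

It suffices to show that $\langle\beta|\chi_\lambda\rangle\to1$ as $m\to\infty$.

Let $\gamma(x)=e^{-x^2/2}/\sqrt{2\pi}$. If $\mu\to\infty$ and the integers $k$ satisfy $(k-\mu)/\sqrt\mu\to x$, Stirling's formula gives

$$
\mathrm P_\mu(k)\sim\frac{e^{-\mu h(k/\mu)}}{\sqrt{2\pi k}}\sim\frac{\gamma(x)}{\sqrt\mu},\tag{S.4}
$$

where $h(v)=v\ln v-v+1=\frac12(v-1)^2+O(|v-1|^3)$ near $v=1$.

Fix $x\in\mathbb R$. Put $n_x=\lfloor\lambda+x\sqrt\lambda\rfloor$ and $j=n_x+\lfloor\lambda\rfloor=N/2+x\sqrt\lambda+O(1)$. Equation (S.4) gives $\mathrm P_\lambda(n_x)\sim\gamma(x)/\sqrt\lambda$. It also gives the de Moivre–Laplace estimate

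$$
q(n_x)=\frac{\mathrm P_{N/2}(j)\,\mathrm P_{N/2}(N-j)}{\mathrm P_N(N)}
\sim\frac{\gamma(x/\sqrt2)^2/(2\lambda)}{\gamma(0)/(2\sqrt\lambda)}=\frac{\gamma(x)}{\sqrt\lambda}.
$$

Each integer equals $n_x$ on an interval of $x$ of length $1/\sqrt\lambda$. By Fatou's lemma,

$$
\liminf_{m\to\infty}\langle\beta|\chi_\lambda\rangle
=\liminf_{m\to\infty}\int_{\mathbb R}\sqrt{\lambda\,q(n_x)\,\mathrm P_\lambda(n_x)}\,dx
\ \ge\ \int_{\mathbb R}\gamma(x)\,dx=1.\qquad∎
$$

### S5. Proof of Proposition 2

Let $X_\lambda$ be a Poisson random variable with mean $\lambda$. By Chebyshev's inequality, $X_{bm}/m\to b$ in probability. We will also use that $\mathcal F_{\min}(\psi')>4\lambda$ implies $p_{\psi'}=\mathrm P_\lambda*w$ for a probability distribution $w$. This follows from Lemma 4 and Eq. (8).

*Upper bound.* Restricting the supremum in Eq. (4) gives $\underline{\mathcal F}_+\le\underline{\mathcal F}=C_{\rm dist}$.

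Next, let $0<a<b<\underline{\mathcal F}_+/4$ and $\epsilon>0$. For all large $m$, some pure oscillator state $\psi'$ within $\epsilon$ of $\psi_m$ has $p_{\psi'}=\mathrm P_{bm}*w$. The distribution $w=p_{\psi'}*\mathrm P_{-bm}$ vanishes on the negative integers. Therefore

$$
\sum_{n<am}p_{\psi_m}(n)\le\epsilon+\Pr[X_{bm}<am]=\epsilon+o(1).
$$

Since $\epsilon$ is arbitrary, $a\le\underline E$. Hence $\underline{\mathcal F}_+\le4\underline E$.

*Lower bound.* Let $0<b<a<\min\{C_{\rm dist}/4,\underline E\}$ and $0<\epsilon<1/4$. By Theorem 1, for all large $m$, some pure ladder state $\psi'$ within $\epsilon$ of $\psi_m$ has $p_{\psi'}=\mathrm P_{bm}*w$. Put $u=\sum_{k<0}w(k)$. Then

$$
u\,\Pr[X_{bm}\le am]\le\sum_{n<am}p_{\psi'}(n)\le\epsilon+o(1),
$$

so $u\le2\epsilon$ for all large $m$.

Let $w_+$ be $w$ conditioned on $k\ge0$. Let $\psi''$ be the oscillator state with energy distribution $\mathrm P_{bm}*w_+$ whose amplitudes have the same phases as those of $\psi'$. Then $\mathcal F_{\min}(\psi'')\ge4bm$. Since $p_{\psi'}\ge(1-u)p_{\psi''}$, we have $\langle\psi''|\psi'\rangle\ge\sqrt{1-u}$, and hence

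$$
D(\psi'',\psi_m)\le\epsilon+\sqrt{2\epsilon}.
$$

Letting $\epsilon\downarrow0$ gives $\underline{\mathcal F}_+\ge4b$. Taking the supremum over $b$ proves Eq. (7).

*Example.* Take

$$
|\psi_m\rangle\propto\sum_{n\ge0}\sqrt{\mathrm P_{2m}(n+m)}\,|n\rangle.
$$

Raising the energy by $m$ gives a state whose squared overlap with $\chi_{2m}$ is $\Pr[X_{2m}\ge m]\to1$. Thus $\hat\psi\succ\hat\chi_2$, and Lemma 6 gives $C_{\rm dist}\ge8$. The energy of $\psi_m$ divided by $m$ tends to $1$ in probability, so $\underline E=1$. Equation (7) now gives $\underline{\mathcal F}_+=4$. ∎
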